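# A STRONG LAW AND SHARP LOWER BOUNDS FOR THE TWO-POINT OSCILLATION MODULUS OF THE EMPIRICAL PROCESS UNDER AN ARBITRARY COPULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact almost sure behavior of $\sup_{\|s-t\|\le h}|U_n(s)-U_n(t)|$ for the empirical process of any distribution on $[0,1]^d$ with bounded marginal densities, singular distributions included. The law holds for every norm, uniformly in $n^{-1-o(1)}\le h\le(\log n)^{-\gamma_n}$, where $\gamma_n\to\infty$. It shows that the dimension-free constant obtained by Einmahl & Ruymgaart for rectangles does not extend to this modulus. For the maximum norm, $d\ge2$ and $h=cn^{-1}\log n$, only the comonotone copula has their constant, and every absolutely continuous copula exceeds it by a factor larger than $d^{1/2}$. The best possible factor is determined for each $c$ and $d$.

*AMS subject classifications:* Primary 60F15; Secondary 60G17, 62H05.
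*Key words and phrases:* multivariate empirical process, oscillation modulus, copula, Erdős–Rényi law.

## 1. INTRODUCTION AND NOTATION

Consider independent random vectors $X_1,X_2,\ldots$ with a common d.f. $F$ on $[0,1]^d$. Our only standing assumption is that

$$\text{each one-dimensional margin of $F$ has a density bounded by } A<\infty. \tag{1.1}$$

In particular $F$ may be any *copula*, that is, any d.f. with uniform margins. A joint density is not required. We write $F\{E\}$ for the mass of a Borel set $E$. A rectangle is a set $\prod_j(s_j,t_j]\subset[0,1]^d$, and $Q(t)=\prod_j(0,t_j]$. The centered counts and the empirical process are

$$Z_n\{E\}=\#\{i\le n:X_i\in E\}-nF\{E\},\qquad Z_n(t)=Z_n\{Q(t)\},\qquad U_n=n^{-1/2}Z_n. \tag{1.2}$$

Einmahl & Ruymgaart [4] name two multivariate oscillation moduli. One is $\omega_n(h)$, the supremum of $|U_n\{R\}|$ over rectangles with all sides at most $h$. The other, which they set aside, is the two-point modulus

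$$M_n(h)=\sup\{|U_n(s)-U_n(t)|: s,t\in[0,1]^d,\ \|s-t\|\le h\}. \tag{1.3}$$

Here $\|\cdot\|$ will be an arbitrary fixed norm on $\mathbb R^d$.

Let $g(y)=y\log y-y+1$ for $y\ge0$. For $x>0$ write $[\beta_x^-,\beta_x^+]=\{y\ge0:xg(y)\le1\}$, and put

$$\varphi(x)=x(\beta_x^+-1),\qquad \varphi(-x)=x(1-\beta_x^-),\qquad\varphi(0)=0. \tag{1.4}$$

Theorem 2.1 of [4] states that, for uniform $F$ and $h_n^d=cn^{-1}\log n$,

$$n^{1/2}\omega_n(h_n)/\log n\to\varphi(c)\quad\text{a.s.} \tag{1.5}$$

The limit does not depend on $d$. For $d=1$ the result is due to Mason, Shorack & Wellner [7].

We ask how much of (1.5) survives for the modulus (1.3). By (1.1), $F$ is Lipschitz and hence differentiable almost everywhere. Let $\mathcal G\subset[0,A]^d$ be the closure of the set of gradients of $F$ at its points of differentiability in $(0,1)^d$. Define

$$\Phi_c(p)=\max_{\|v\|\le1}\sum_{j=1}^d\varphi(cv_jp_j),\qquad \Lambda_F(c)=\max_{p\in\mathcal G}\Phi_c(p). \tag{1.6}$$

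Section 2 shows that a limit exists for every $F$ satisfying (1.1):

$$n^{1/2}M_n(cn^{-1}\log n)/\log n\to\Lambda_F(c)\quad\text{a.s.} \tag{1.7}$$

This is one case of a law that is uniform in the bandwidth. Section 3 determines how small the limit can be. For the maximum norm and $d\ge2$, its values fill the interval $[\varphi(c),d\varphi(c)]$ as $F$ runs through all copulas. They fill only $(d\varphi(c/d),d\varphi(c)]$ as $F$ runs through the absolutely continuous copulas.

The laws of Stute [10, 11] for intervals and rectangles, and the functional laws of Mason [6] and Varron [13], concern small local increments. An increment in (1.3) is instead made up of $d$ thin strips, each of which may cross the whole cube. For (1.3), an exponential inequality was given by Einmahl [3, Inequality 5.3] in the uniform case. It was extended to all copulas in Segers [9, Proposition A.1], where the extension is credited to Einmahl and Tsukahara. A recent version with explicit constants is Lemma B.3 of Bücher, Choi, Effertz & Volgushev [2]. These are upper bounds that do not identify a limit, and we know of no earlier exact law for general copulas.

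The idea that the $d$ strips can be made extreme separately goes back to the work of Orey & Pruitt [8] on the Brownian sheet. For uniform $F$ the form of (1.7) is therefore to be expected. The main point here is the absence of regularity: $F$ may put all its mass where it is not differentiable, and there the strips cannot be treated separately. For example, let $F(t)=\min(t_1,t_2)$ and use the maximum norm. An increment may then consist of two strips of mass $h/2$, which suggests the value $2\varphi(c/2)$. The true limit is the smaller number $\varphi(c)$.

We conclude this section with the tools. An elementary minimization gives

$$\varphi(\pm x)=\inf_{\theta>0}\theta^{-1}\{1+x(e^{\pm\theta}-1\mp\theta)\},\qquad x\ge0. \tag{1.8}$$

Both functions $x\mapsto\varphi(\pm x)$ are continuous, concave and strictly increasing on $[0,\infty)$. In particular they are subadditive, and $\varphi(\lambda x)\le\lambda\varphi(x)$ for $\lambda\ge1$ and real $x$. We also have $\varphi(-x)\le\varphi(x)$ for $x\ge0$, and

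$$\varphi(\pm x)\sim(2x)^{1/2}\quad(x\to\infty),\qquad \varphi(x)\sim1/\log(1/x)\quad(x\downarrow0). \tag{1.9}$$

Substituting $\theta=sx^{-1/2}$ in (1.8) and expanding the exponential shows that $\varphi(x)/x^{1/2}$ is nonincreasing on $(0,\infty)$.

Since $\log Ee^{\pm\theta Z_n\{E\}}\le nF\{E\}(e^{\pm\theta}-1\mp\theta)$, formula (1.8) yields the bound of Bennett [1] in the form

$$P\big(\pm Z_n\{E\}>\lambda L\varphi(\pm nF\{E\}/L)\big)\le e^{-\lambda L},\qquad L>0,\ \lambda\ge1. \tag{1.10}$$

Finally, we quote Theorem 1.1 of [4] with $\varepsilon=\frac12$; see also [3, Inequality 2.5]. Its validity for arbitrary $F$ is essential here.

**THEOREM 1.1** (Einmahl & Ruymgaart). *There is a constant $C=C(d)$ such that, for every d.f. $F$ on $[0,1]^d$, every rectangle $R$ with $0<F\{R\}\le\frac12$, and $\nu=nF\{R\}$,*

$$P\Big(\sup_{S\subset R}|Z_n\{S\}|\ge y\Big)\le C\exp\big(-\tfrac12\nu g(1+y/\nu)\big),\qquad y\ge0,$$

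*where $S$ ranges over rectangles.*

## 2. THE STRONG LIMIT

Fix $\kappa$ such that $\max_j|v_j|\le\kappa\|v\|$ for all $v$, and write $\Lambda=\Lambda_F$. Constants may depend on $F$ and on the norm. Since $\mathcal G\ne\{0\}$, the properties of $\varphi$ give

$$\Lambda(c)\asymp\varphi(c),\qquad \Lambda(c)\le\Lambda(\lambda c)\le\lambda\Lambda(c)\qquad(c>0,\ \lambda\ge1). \tag{2.1}$$

Put

$$\sigma_F=\max_{p\in\mathcal G}\max_{\|v\|\le1}\sum_j(|v_j|p_j)^{1/2},\qquad r_F=\max_{p\in\mathcal G}\#\{j:p_j>0\}.$$

Then

$$\Lambda(c)\sim\sigma_F(2c)^{1/2}\quad(c\to\infty),\qquad\Lambda(c)\sim r_F\varphi(c)\quad(c\downarrow0). \tag{2.2}$$

The first relation holds because $\varphi(cx)/(2c)^{1/2}\to|x|^{1/2}$ uniformly on bounded sets. For the second, $\Lambda(c)\le r_F\varphi(\kappa Ac)\sim r_F\varphi(c)$. The matching lower bound is obtained from a fixed $p\in\mathcal G$ with $r_F$ positive coordinates and a fixed $v$ with all coordinates positive.

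With a pair $(n,h)$ we associate

$$L=\log(1/h),\qquad c=nh/L,\qquad D_n(h)=n^{1/2}M_n(h)=\sup_{\|s-t\|\le h}(Z_n(t)-Z_n(s)).$$

A sequence of pairs $(n,h)$ is called *admissible* if $h\to0$ and $\limsup L/\log n\le1$. Along such a sequence $\log^+(1/c)=o(L)$, and for each fixed $\delta>0$,

$$L\varphi(c)\to\infty,\qquad \varphi(h^\delta c)=o(\varphi(c)). \tag{2.3}$$

The first relation follows from (1.9). For the second, if $c\ge h^{-\delta/2}$ then $\varphi(h^\delta c)=O(1+h^{\delta/2}c^{1/2})=o(c^{1/2})$. Otherwise $\varphi(h^\delta c)\le\varphi(h^{\delta/2})=O(1/L)$.

Our first lemma is deterministic. It shows that increments of $F$ in disjoint groups of coordinates are all dominated by a single gradient. For $u\le w$ in $[0,1]^d$ and $B\subset\{1,\ldots,d\}$, let $u^B$ have coordinates $w_j$ for $j\in B$ and $u_j$ otherwise.

**LEMMA 2.1.** *For every $u\le w$ and every partition $\mathcal P$ of $\{1,\ldots,d\}$ there is a $p\in\mathcal G$ such that*

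$$F(u^B)-F(u)\le\sum_{j\in B}(w_j-u_j)p_j\qquad\text{for all }B\in\mathcal P. \tag{2.4}$$

PROOF. As $F$ is continuous and $\mathcal G$ is compact, we may assume that all $w_j<1$ and allow an error $\varepsilon>0$ in (2.4).

Let $G_B$ be the function of the coordinates in $B$ obtained from $F$ by fixing the others at their values in $u$. Let $T_B$ be the set of $x\in\prod_{j\in B}(u_j,1)$ at which $G_B$ is differentiable and

$$\sum_{j\in B}(w_j-u_j)\partial_jG_B(x)\ge F(u^B)-F(u)-\varepsilon.$$

This set has positive measure in $\mathbb R^B$. Otherwise Rademacher's and Fubini's theorems, with integration along segments, would give

$$G_B(w_B+z)-G_B(u_B+z)\le F(u^B)-F(u)-\varepsilon$$

for almost all small $z\in(0,\infty)^B$. This is impossible as $z\to0$.

Hence $F$ is differentiable at some $t\in\prod_BT_B$. An increment of a d.f. in one coordinate is nondecreasing in the other coordinates. Since $t\ge u$, it follows that $\partial_jF(t)\ge\partial_jG_B(t_B)$ for $j\in B$. Take $p=\nabla F(t)$. Q.E.D.

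Next let $\rho_m(\eta)$ be the supremum of $|Z_m\{R\}|$ over all rectangles with $F\{R\}\le\eta$.

**LEMMA 2.2.** *There is a constant $C_0$ such that, for all sufficiently small $h$, all $\eta\in[h^2,h^{1/2}]$ and all $m\in\mathbb N$,*

$$P\big(\rho_m(\eta)>C_0L\varphi(m\eta/L)\big)\le h.$$

PROOF. Use the grid of mesh $1/\lceil1/\eta\rceil$. For small $h$ it has at most $h^{-5d}$ rectangles. By (1.1), each rectangle of mass at most $\eta$ lies in a grid rectangle of mass at most $(1+2dA)\eta\le\frac12$.

Put $x=(1+2dA)m\eta/L$ and $y=\lambda L\varphi(x)$, with $\lambda=10d+4$. The function $\nu g(1+y/\nu)$ decreases in $\nu$, is convex in $y$, and vanishes at $y=0$. It is therefore at least $\lambda L$ for $\nu\le xL$. Theorem 1.1 gives $P(\rho_m(\eta)>y)\le Ch^{-5d}h^{\lambda/2}\le h$. Take $C_0=\lambda(1+2dA)$. Q.E.D.

For the upper bound we group together strips that share a substantial mass. Such a group has hardly more possible positions than a single strip.

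**LEMMA 2.3.** *For each $\varepsilon>0$ there is a $\delta\in(0,\frac12)$ such that, along every admissible sequence, eventually*

$$P\big(D_n(h)>(1+\varepsilon)L\Lambda(c)\big)\le h^\delta.$$

PROOF. Choose $\delta\in(0,\frac12)$ with $\lambda:=1+(3d+2)\delta\le1+\varepsilon/2$, and put $\eta=h^{1+\delta}$. A *slab of direction $j$* is one of the sets

$$\{x\in(0,1]^d:(a-1)\kappa h<x_j\le(a+1)\kappa h\},\qquad a=1,\ldots,\lceil1/(\kappa h)\rceil.$$

Call two slabs of different directions *linked* if their intersection has mass greater than $\eta$. A slab has mass $O(h)$, and a point lies in at most two slabs of each direction. So each slab is linked to $O(h^{-\delta})$ others. A *cluster* is a set of slabs of distinct directions that is connected under this relation. There are $O(h^{-1-d\delta})$ clusters.

Let $V$ be the union of the slabs in a cluster. It has mass $O(h)$ and is a disjoint union of at most $3^d$ rectangles. Since the margins are continuous, each coordinate axis can be cut at $O(h^{-\delta})$ points, including $0$ and $1$, so that the part of $V$ between consecutive cuts has mass at most $\eta$. Let $x'$ denote $x$ rounded down to this grid. Then $V\cap(Q(x)\setminus Q(x'))$ is a disjoint union of at most $d3^d$ rectangles, each of mass at most $\eta$, and its total mass is at most $d\eta$.

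For $x\le y$ consider

$$E=V\cap(Q(y)\setminus Q(x)),\qquad E'=V\cap(Q(y')\setminus Q(x')). \tag{2.5}$$

We have

$$|Z_n\{E\}-Z_n\{E'\}|\le2d3^d\rho_n(\eta),\qquad F\{E'\}\le F\{E\}+d\eta.$$

Over all clusters there are $O(h^{-1-3d\delta})$ sets $E'$. Apply (1.10) to each of them, and then use Lemma 2.2, subadditivity and (2.3). Outside an event of probability $O(h^{2\delta})+h$, which is eventually at most $h^\delta$, we obtain

$$\rho_n(\eta)=o(L\varphi(c)),\qquad \pm Z_n\{E\}\le\lambda L\varphi(\pm nF\{E\}/L)+o(L\varphi(c)), \tag{2.6}$$

uniformly over all sets $E$ in (2.5). Assume from now on that (2.6) holds.

Let $t-s=hv$ with $\|v\|\le1$, and put $u=s\wedge t$ and $w=s\vee t$. With $J_+=\{j:v_j\ge0\}$ and $J_-=\{j:v_j<0\}$ we have $t=u^{J_+}$ and $s=u^{J_-}$. For each $j$ choose a slab $S_j$ of direction $j$ containing $\{x\in(0,1]^d:u_j<x_j\le w_j\}$. Split $J_+$ and $J_-$ separately into connected components under linking of the $S_j$. This gives a partition $\mathcal P$. Put $\epsilon_B=\pm1$ for $B\subset J_\pm$.

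The set $Q(u^{J_\pm})\setminus Q(u)$ is the disjoint union of the rectangles

$$R_I=\prod_{j\in I}(u_j,w_j]\times\prod_{j\notin I}(0,u_j],\qquad\emptyset\ne I\subset J_\pm.$$

If $I$ meets two components, then $R_I$ lies in two unlinked slabs, and so $F\{R_I\}\le\eta$. The rectangles with $I\subset B$ make up $E_B=Q(u^B)\setminus Q(u)$. This set is of the form $E$ in (2.5), with $V=\bigcup_{j\in B}S_j$. Consequently

$$Z_n(t)-Z_n(s)\le\sum_{B\in\mathcal P}\epsilon_BZ_n\{E_B\}+2^d\rho_n(\eta)\le\lambda L\sum_{B\in\mathcal P}\varphi(\epsilon_BnF\{E_B\}/L)+o(L\varphi(c)).$$

Lemma 2.1 supplies one $p\in\mathcal G$ with $F\{E_B\}\le h\sum_{j\in B}|v_j|p_j$ for all $B$. By monotonicity and subadditivity, the last sum over $B$ is at most $\sum_j\varphi(cv_jp_j)\le\Lambda(c)$. The assertion now follows from (2.1). Q.E.D.

The lower bound starts from a standard estimate for disjoint sets.

**LEMMA 2.4.** *Fix $\alpha,\tau\in(0,1)$ and a sign. Along an admissible sequence, let $K_1,\ldots,K_N$ be disjoint Borel sets with $N\ge\alpha/h$ and $\alpha h\le F\{K_i\}\le h/\alpha$. For the minus sign assume also that $\liminf c>0$. Then eventually, with probability at least $1-h$, some $i$ satisfies*

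$$\pm Z_n\{K_i\}\ge(1-\tau)L\varphi(\pm nF\{K_i\}/L). \tag{2.7}$$

PROOF. Put $\nu=nF\{K_i\}$ and $y=L\varphi(\pm\nu/L)$. Uniformly in $i$ we have $y\asymp L\varphi(c)$. Thus $y\to\infty$, $\nu+y=O(y^2)$, and $y^2=O(L^2+nhL)=o(n)$.

Eventually at least $\tau y/4$ integers $k$ satisfy $(1-\tau)y\le\pm(k-\nu)\le(1-\tau/2)y$. They all lie in $(0,n)$; for the minus sign, note that $y\le\nu$. By Stirling's formula, the probability that $K_i$ contains exactly $k$ observations is at least

$$(8k)^{-1/2}\exp\Big(-\nu g\Big(\frac k\nu\Big)-(n-\nu)g\Big(\frac{n-k}{n-\nu}\Big)\Big).$$

Convexity gives $\nu g(k/\nu)\le(1-\tau/2)L$. The other term in the exponent is $o(1)$, because $g(x)\le(x-1)^2$. Summing over $k$ shows that (2.7) has probability at least $C_1h^{1-\tau/2}$, for some $C_1>0$.

Multinomial counts are negatively associated (Joag-Dev & Proschan [5]). In particular, the probability that all counts lie below given levels is at most the product of the individual probabilities, and the same holds for lying above given levels. So (2.7) fails for every $i$ with probability at most $\exp(-\alpha C_1h^{-\tau/2})$, which is eventually at most $h$. Q.E.D.

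**LEMMA 2.5.** *For each $\varepsilon\in(0,1)$ and along every admissible sequence, eventually*

$$P\big(D_n(h)<(1-\varepsilon)L\Lambda(c)\big)\le h^{1/2}.$$

PROOF. Passing to subsequences, we may assume that $c\to c_\infty\in[0,\infty]$. By continuity, or by (2.2), we can fix a point of differentiability $z\in(0,1)^d$, with $p=\nabla F(z)$, and a vector $v$ with $\|v\|\le1$, such that eventually

$$\sum_j\varphi(cv_jp_j)\ge(1-\varepsilon/2)\Lambda(c). \tag{2.8}$$

If $c_\infty=0$, we take all $v_j>0$.

Fix a small $\tau>0$. Let $\ell>0$ be so small that all $z_j+\ell<1$. For each $j$ with $v_j\ne0$, cut $(z_j,z_j+\ell]$ into consecutive intervals $I$ of length $h|v_j|$, discarding the remainder. Put

$$K_j(I)=I\times\prod_{i\ne j}(0,z_i],\qquad K'_j(I)=I\times\prod_{i\ne j}(0,z_i+\ell],$$

where $I$ occupies the $j$-th position.

If $I$ is replaced by all of $(z_j,z_j+\ell]$, both sets have mass $p_j\ell+o(\ell)$, by differentiability at $z$. Given $\zeta\in(0,\tau)$, we can therefore fix $\ell$ so that, for small $h$, the averages over $I$ of $F\{K_j(I)\}/|I|$ and of $F\{K'_j(I)\}/|I|$ are both within $\zeta$ of $p_j$.

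If $p_j=0$, select an interval $I_j$ with $F\{K'_j(I_j)\}\le\tau|I_j|$. If $p_j>0$, call $I$ *good* when

$$F\{K_j(I)\}\ge(1-\tau)p_j|I|\qquad\text{and}\qquad F\{K'_j(I)\setminus K_j(I)\}\le\tau|I|.$$

The first condition holds for a proportion at least $(\tau p_j-\zeta)/A$ of the intervals. The second fails for a proportion at most $2\zeta/\tau$. For small $\zeta$, a fixed positive proportion of the intervals is thus good. By Lemma 2.4, with probability at least $1-dh$, each such $j$ has a good interval $I_j$ with

$$\operatorname{sgn}(v_j)Z_n\{K_j(I_j)\}\ge(1-\tau)^2L\varphi(cv_jp_j).$$

Let $s_j,t_j$ be the endpoints of $I_j$, ordered so that $t_j-s_j=hv_j$. Put $s_j=t_j=z_j$ if $v_j=0$. Changing one coordinate at a time gives

$$Z_n(t)-Z_n(s)=\sum_{j:v_j\ne0}\operatorname{sgn}(v_j)Z_n\{R_j\},$$

with rectangles $K_j(I_j)\subset R_j\subset K'_j(I_j)$. Hence

$$D_n(h)\ge(1-\tau)^2L\sum_j\varphi(cv_jp_j)+W,$$

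where $W$ is a sum of at most $d^2$ terms $\operatorname{sgn}(v_j)Z_n\{R\}$, each with a rectangle $R$ of mass at most $\tau\kappa h$.

If $c_\infty>0$, Lemma 2.2 gives $|W|\le d^2C_0L\varphi(\tau\kappa c)$ with probability at least $1-h$. In this case $\limsup\varphi(\tau\kappa c)/\varphi(c)$ tends to $0$ as $\tau\downarrow0$. If $c_\infty=0$, all signs are positive. Then $W\ge-d^2\tau\kappa cL$ surely, and $c=o(\varphi(c))$.

In both cases (2.1) and (2.8) give $D_n(h)\ge(1-\varepsilon)L\Lambda(c)$ for small $\tau$, outside an event of probability at most $(d+1)h$. Q.E.D.

**THEOREM 2.1.** *Let $F$ satisfy (1.1) and let $\|\cdot\|$ be any norm. Suppose that $0<a_n\le b_n<1$ and*

$$\limsup_{n\to\infty}\frac{\log(1/a_n)}{\log n}\le1,\qquad\frac{\log(1/b_n)}{\log\log n}\to\infty. \tag{2.9}$$

*Then*

$$\sup_{a_n\le h\le b_n}\left|\frac{n^{1/2}M_n(h)}{\log(1/h)\,\Lambda_F\big(nh/\log(1/h)\big)}-1\right|\to0\quad\text{a.s.} \tag{2.10}$$

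*In particular, let $h_n=c_nn^{-1}\log n$. The following hold almost surely.*

(i) *If $c_n\to c\in(0,\infty)$, then $n^{1/2}M_n(h_n)/\log n\to\Lambda_F(c)$.*

(ii) *If $c_n\to\infty$ and $\log(1/h_n)/\log\log n\to\infty$, then $M_n(h_n)/(2h_n\log(1/h_n))^{1/2}\to\sigma_F$.*

(iii) *If $c_n\to0$ and $\log(1/c_n)=o(\log n)$, then $n^{1/2}M_n(h_n)\log(1/c_n)/\log n\to r_F$.*

PROOF. Write $\Delta(n,h)=L\Lambda(nh/L)$. Fix $\varepsilon\in(0,1)$ and take $\delta$ from Lemma 2.3. Let $H_k$ consist of the numbers $e^{-\sqrt l}$, $l\in\mathbb N$, that lie in $[\frac12\min a_n,\,2\max b_n]$, the extrema being taken over $2^k\le n<2^{k+1}$.

For $h\in H_k$, split this range of $n$ into at most $2h^{-\delta/2}$ runs of at most $\lceil2^kh^{\delta/2}\rceil$ consecutive integers. Let $m$ be the first element of a run. Listed by increasing $k$, the pairs $(m,h)$ form an admissible sequence. For large $k$, Lemmas 2.3 and 2.5 therefore give

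$$P\big(|D_m(h)/\Delta(m,h)-1|>\varepsilon\big)\le2h^\delta.$$

Changing one coordinate at a time shows that $D_i(h)\le d\rho_i(A\kappa h)$. By Lemma 2.2, $P(D_i(h)>y)\le h$ for every $i\le mh^{\delta/2}$, where

$$y=dC_0L\varphi(A\kappa h^{\delta/2}mh/L).$$

By (2.1) and (2.3), $y=o(\Delta(m,h))$.

Now $D_i(h)$ is a seminorm of $Z_i$. For partial sums $S_i$ of independent processes and such a seminorm $|\cdot|$, Ottaviani's inequality [12, Proposition A.1.1] reads

$$P\Big(\max_{i\le N}|S_i|>2y\Big)\le\frac{P(|S_N|>y)}{1-\max_{i\le N}P(|S_N-S_i|>y)}.$$

Apply it to $S_i=Z_{m+i}-Z_m$. With probability at least $1-2h$, we get $|D_n(h)-D_m(h)|\le2y$ throughout the run.

The total exceptional probability for the index $k$ is at most

$$8\sum_{h\in H_k}h^{\delta/2}\le8(2\max b_n)^{\delta/4}\sum_{l\ge1}e^{-\delta\sqrt l/4}=O(k^{-2}),$$

by (2.9). The Borel–Cantelli lemma shows that, almost surely for all large $k$, we have $|D_n(h)/\Delta(m,h)-1|\le2\varepsilon$ for all $h\in H_k$ and all $n$ in each run.

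By (2.1), $\Delta$ changes by a factor $1+o(1)$ when its arguments do. Moreover $D_n(h)$ is nondecreasing in $h$, and the ratio of consecutive numbers $e^{-\sqrt l}$ tends to $1$. This proves (2.10). Statements (i)–(iii) follow from (1.9), (2.1) and (2.2). Q.E.D.

For uniform $F$ and the $\ell_q$-norm, $1\le q\le\infty$, concavity gives $\Lambda_F(c)=d\varphi(cd^{-1/q})$, $\sigma_F=d^{1-1/(2q)}$ and $r_F=d$.

## 3. THE SHARP LOWER BOUNDS

In this section $d\ge2$, $F$ is a copula, and $Y=(Y_1,\ldots,Y_d)$ has d.f. $F$. We write $\mathbf 1=(1,\ldots,1)$, and $e_j$ for the unit vectors. The *comonotone* copula is $\min_jt_j$. Every other copula satisfies

$$F(a\mathbf 1)<a\quad\text{for some }a\in(0,1). \tag{3.1}$$

Indeed, if (3.1) fails, then $\max_jY_j$ is uniform and hence equals each $Y_j$ almost surely.

We call $F$ *diffuse* if, for all $i\ne j$ and almost all $x$, the conditional law of $Y_i$ given $Y_j=x$ has no atoms. Every absolutely continuous copula is diffuse.

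The next lemma finds a gradient that is large in all coordinates at once. Since $\nabla F$ need not be continuous, the usual first order condition at a maximum is not enough. We keep the maximum away from the exceptional points by means of the classical monotone function with infinite derivative on a prescribed null set.

**LEMMA 3.1.** *Let $F$ be a diffuse copula. For all positive $p_1,\ldots,p_d$ with $\sum_jp_j=1$, there is a $q\in\mathcal G$ with $q_j>p_j$ for every $j$.*

PROOF. There is a Lebesgue null set $\mathcal N\ni1$ such that, for $x\in(0,1]\setminus\mathcal N$, all $i\ne j$ and all $y$,

$$P(x-h<Y_j\le x,\ y-h<Y_i\le y)=o(h)\qquad(h\downarrow0). \tag{3.2}$$

To see this, note that for almost all $x$, Lebesgue's differentiation theorem gives

$$h^{-1}P(x-h<Y_j\le x,\ Y_i\in I)\to P(Y_i\in I\mid Y_j=x),$$

simultaneously for all open intervals $I$ with rational endpoints. Now let $I$ shrink to $y$ and use the absence of atoms.

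A diffuse copula is not comonotone, so we may take $a$ as in (3.1). Let $T=[a,1]^d$ and $T_0=\{t\in T:\min_jt_j=a\}$, and put

$$G_\lambda(t)=F(t)-\lambda\sum_jp_j(t_j-a).$$

Then $G_1(\mathbf 1)=a$. On $T_0$ we have $F\le a$, and in fact $G_1<a$: at $a\mathbf 1$ this is (3.1), and elsewhere the subtracted sum is positive. By compactness there are $\lambda>1$ and $\zeta>0$ with

$$G_\lambda(\mathbf 1)>\max_{T_0}G_\lambda+\zeta. \tag{3.3}$$

Choose open sets $O_k\supset\mathcal N$ in $\mathbb R$ whose Lebesgue measures satisfy $\sum_k|O_k|<\zeta/d$, and let

$$\chi(x)=\sum_{k\ge1}|O_k\cap(-\infty,x]|.$$

This function is continuous and nondecreasing, and $0\le\chi<\zeta/d$. Its left derivative is $+\infty$ at every point of $\mathcal N$.

Let $t$ maximize $G_\lambda(t)-\sum_j\chi(t_j)$ over $T$. By (3.3), $t\notin T_0$. So for every $j$ and all small $h>0$,

$$h\ge F(t)-F(t-he_j)\ge\lambda p_jh+\chi(t_j)-\chi(t_j-h). \tag{3.4}$$

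It follows that no $t_j$ lies in $\mathcal N$. Put $u=t-h\mathbf 1$. By (3.2) and (3.4),

$$\begin{aligned}F(u+he_j)-F(u)&\ge F(t)-F(t-he_j)-\sum_{i\ne j}P(u_j<Y_j\le t_j,\ u_i<Y_i\le t_i)\\&\ge\lambda p_jh-o(h).\end{aligned}$$

For small $h$ this exceeds $p_jh$ for every $j$. Apply Lemma 2.1 with $w=t$ and the partition into singletons. Q.E.D.

Sharpness will be shown by the absolutely continuous Gumbel copulas

$$F_\theta(t)=\exp(-\|x\|_\theta),\qquad x_j=\log(1/t_j),\quad1\le\theta<\infty.$$

Here $\partial_jF_\theta(t)=t_j^{-1}F_\theta(t)(x_j/\|x\|_\theta)^{\theta-1}$. Since $F_\theta(t)\le t_j$, Hölder's inequality gives the first of the following two facts. The second is obtained by letting $t\to\mathbf 1$ along the diagonal.

$$\sum_jp_j\le d^{1/\theta}\ \text{ for all }p\in\mathcal G,\qquad\quad d^{1/\theta-1}\mathbf 1\in\mathcal G. \tag{3.5}$$

**THEOREM 3.1.** *Let $d\ge2$ and $c>0$.*

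(i) *For every norm and every diffuse copula,*

$$\Lambda_F(c)\ge\max\Big\{\Phi_c(p):p\ge0,\ \sum_jp_j=1\Big\}. \tag{3.6}$$

*The right side is the infimum of $\Lambda_F(c)$ over the absolutely continuous copulas.*

(ii) *For the maximum norm, the values of $\Lambda_F(c)$ over the absolutely continuous copulas form exactly the interval $(d\varphi(c/d),\,d\varphi(c)]$. The values of $\sigma_F$ form $(d^{1/2},d]$.*

(iii) *For the maximum norm, the values of $\Lambda_F(c)$ over all copulas form $[\varphi(c),\,d\varphi(c)]$, and those of $\sigma_F$ form $[1,d]$. In both cases only the comonotone copula attains the left endpoint.*

PROOF. The function $\Phi_c$ is continuous and nondecreasing in each coordinate on $[0,\infty)^d$. So Lemma 3.1 gives (3.6). We also have $\Phi_c(\lambda p)\le\lambda\Phi_c(p)$ for $\lambda\ge1$. By (3.5), $\Lambda_{F_\theta}(c)$ is therefore at most $d^{1/\theta}$ times the right side of (3.6). Letting $\theta\to\infty$ proves (i).

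For the maximum norm, $\Phi_c(p)=\sum_j\varphi(cp_j)$. As $\mathcal G\subset[0,1]^d$, every copula has $\Lambda_F(c)\le d\varphi(c)$. If $F$ is diffuse, Lemma 3.1 with $p_j=1/d$ gives $\Lambda_F(c)>d\varphi(c/d)$. By (3.5) and Jensen's inequality,

$$\Lambda_{F_\theta}(c)=d\varphi(cd^{1/\theta-1}).$$

These values fill the interval in (ii).

If $F$ is not comonotone, apply Lemma 2.1 with a single block, $w=\mathbf 1$ and $u=a\mathbf 1$ from (3.1). We obtain $p\in\mathcal G$ with $\sum_jp_j>1$. Subadditivity gives $\Lambda_F(c)\ge\varphi(c\sum_jp_j)>\varphi(c)$.

Finally consider

$$F(t)=(1-\alpha)\min_jt_j+\alpha\prod_jt_j,\qquad0\le\alpha\le1.$$

Every gradient of this copula is dominated by a permutation of $(1,\alpha,\ldots,\alpha)$, and that vector is a limit of gradients near $\mathbf 1$. Hence $\Lambda_F(c)=\varphi(c)+(d-1)\varphi(\alpha c)$, and these values fill the interval in (iii).

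The same arguments, with $x^{1/2}$ in place of $\varphi(cx)$, prove the statements about $\sigma_F$. Q.E.D.

For the maximum norm, the best factor by which absolutely continuous copulas must exceed the constant in (1.5) is thus $d\varphi(c/d)/\varphi(c)$. It is at least $d^{1/2}$, because $\varphi(x)/x^{1/2}$ is nonincreasing. By (1.9) it tends to $d^{1/2}$ as $c\to\infty$ and to $d$ as $c\downarrow0$. For fixed $c$ it is asymptotic to $d/(\varphi(c)\log d)$ as $d\to\infty$.

This excess is not explained by the increments having larger mass. By (2.4) and (3.5), every increment of $F_\theta$ in (1.3) involves a mass of at most $d^{1/\theta}h$, and $d^{1/\theta}$ is arbitrarily close to $1$ for large $\theta$.

## REFERENCES

[1] Bennett, G.: Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc. 57*, 33–45 (1962).

[2] Bücher, A., Choi, Y., Effertz, K. & Volgushev, S.: Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585 (2026).

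[3] Einmahl, J.H.J.: *Multivariate Empirical Processes.* CWI Tract 32, Amsterdam (1987).

[4] Einmahl, J.H.J. & Ruymgaart, F.H.: A strong law for the oscillation modulus of the multivariate empirical process. *Statist. Decisions 3*, 357–362 (1985).

[5] Joag-Dev, K. & Proschan, F.: Negative association of random variables with applications. *Ann. Statist. 11*, 286–295 (1983).

[6] Mason, D.M.: A uniform functional law of the logarithm for the local empirical process. *Ann. Probability 32*, 1391–1418 (2004).

[7] Mason, D.M., Shorack, G.R. & Wellner, J.A.: Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrscheinlichkeitstheorie Verw. Gebiete 65*, 83–97 (1983).

[8] Orey, S. & Pruitt, W.E.: Sample functions of the $N$-parameter Wiener process. *Ann. Probability 1*, 138–163 (1973).

[9] Segers, J.: Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. *Bernoulli 18*, 764–782 (2012).

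[10] Stute, W.: The oscillation behavior of empirical processes. *Ann. Probability 10*, 86–107 (1982).

[11] Stute, W.: The oscillation behavior of empirical processes: The multivariate case. *Ann. Probability 12*, 361–379 (1984).

[12] van der Vaart, A.W. & Wellner, J.A.: *Weak Convergence and Empirical Processes.* Springer, New York (1996).

[13] Varron, D.: A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515 (2012).
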